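# The Computational Price of Accordance in Metric Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** A clustering of grouped data is $(r,t)$-accordant if at least $r$ groups each have a $t$ fraction of their members in one cluster. We study how much this requirement adds to the difficulty of $k$-means and $k$-median in general metrics with given candidate centers.

In time $f(k)\,\mathrm{poly}(n)$, unconstrained $k$-means has approximation threshold $1+8/e\approx3.943$, and the best factor previously available for accordant $k$-means was $9+\varepsilon$. Assuming the Parameterized Inapproximability Hypothesis, we show that the accordant threshold remains $1+8/e$ when $r$ is fixed, and is strictly larger for every $t$ when $r$ is part of the input. For $t=1$ it is exactly
$$1+8\max_{0\le q\le1}\left(e^{q-1}-q+qe^{-q}\right)\approx4.352 .$$
It is at most $4.72$ for every $t$ and at least $4.52$ for $t\le1/2$. We also show that, for every $t$, a $(1+\varepsilon)$-approximation in randomized polynomial time is possible with $O(k/\varepsilon)$ clusters and, unless NP = RP, needs $\Omega(k/\varepsilon)$. Unconstrained clustering needs only $O(k\log(1/\varepsilon))$.

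## 1 Introduction

Data often arrive already divided into groups, such as patients by treatment or transactions by category. A cluster supports a conclusion about a group only if it contains much of that group. Dhurandhar, Ackerman and Wang [6] introduced *accordant clustering* to find such clusters. The algorithm must keep a $t$ fraction of each of $r$ groups together, and it chooses both the groups and the members. They gave a Lloyd-type method and argued that weights, labels and must-link constraints cannot express this choice. They closed by asking whether some metric could be designed to express it.

We show that the choice has a computational price. If accordance could be absorbed into a metric while preserving approximation, it would be as easy to approximate as ordinary clustering. Under standard hypotheses it is not.

The number of clusters is usually small, so we first allow time $f(k)\,\mathrm{poly}(n)$, called FPT time. The table gives the infimum of the attainable factors in general metrics with given candidate centers. The upper bounds are unconditional. The lower bounds assume the Parameterized Inapproximability Hypothesis (PIH), or only P ≠ NP if the algorithm must run in polynomial time.

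| Problem | $k$-median | $k$-means |
|---|---|---|
| Unconstrained [4] | $1+2/e\approx1.736$ | $1+8/e\approx3.943$ |
| Accordant, earlier upper bound [10] | $3$ | $9$ |
| Fixed $r$, any $t$ | exactly $1+2/e$ | exactly $1+8/e$ |
| $t=1$ | exactly $1+2\theta_1\approx1.838$ | exactly $1+8\theta_1\approx4.352$ |
| $1/2<t<1$ | between $1.83$ and $2.11$ | between $4.35$ and $4.72$ |
| $t\le1/2$ | between $1.88$ and $2.11$ | between $4.52$ and $4.72$ |

In the last three rows $r$ is part of the input. The constants behind the table are
$$\theta_1=\max_{0\le q\le1}\left(e^{q-1}-q+qe^{-q}\right)\approx0.4190,\qquad
\theta_2=\frac{3-e^{-1/2}}{2e}\approx0.4403,\qquad
\theta_3=\frac{29}{23e}\approx0.4638 .$$

We then consider polynomial time with $\beta k$ clusters. Without the constraint, the excess cost decays exponentially in $\beta$. With it, for every $t$ and unless NP = RP, the best excess for $k$-means lies between $\frac{8}{9e\beta}$ and $\frac{1+o(1)}{e\beta}$ times the optimum. This algorithm also applies to Euclidean $k$-means in any dimension, which is the setting of [6]. All our algorithms meet the $(r,t)$ constraint exactly.

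The extra difficulty has a simple source. Leaving a group out of accordance pays off only when many of its members have good centers at the same time. An optimal solution can arrange this coincidence. In our hard instances, an efficient algorithm can obtain good centers only as if independently for each member.

## 2 Clustering Framework

### 2.1 Formal Framework and Definitions

An instance consists of points $X$ and candidate centers $F$ in a metric $d$, a partition of $X$ into groups $X_1,\dots,X_m$, integers $k\ge1$ and $1\le r\le m$, and $t\in(0,1]$. Points may coincide. Put $n=|X|+|F|$ and $s_g=\lceil t|X_g|\rceil$. Running times suppress polynomial factors in the bit length.

A clustering assigns each point to one of at most $k$ centers in $F$. Its cost is the sum of the $z$-th powers of the assigned distances, where $z=1$ for $k$-median and $z=2$ for $k$-means. We write $\Lambda=3^z$.

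**Definition 2.1** ([6]). A group $g$ is *accordant* if some center, its *host*, receives at least $s_g$ of its points. A clustering is *$(r,t)$-accordant* if at least $r$ groups are accordant. OPT is the least cost of such a clustering.

For a center set $C$, let $\Phi(C)$ be the least cost of an accordant assignment to $C$. The penalty step of [6] computes it. The penalty of a group at $c\in C$ is the sum of its $s_g$ smallest values $d(x,c)^z-d(x,C)^z$. Take the best center for each group, and then the best $r$ groups.

We will often use the following inequality, valid for $a,b\ge0$ and $0<\eta\le1$:
$$(a+b)^z\le(1+\eta)a^z+(2/\eta)\,b^z.\tag{1}$$

**Restoring feasibility.** Let $M_g$ be the least cost of sending $s_g$ points of $X_g$ to one candidate center. Fix a small constant $0<\eta\le1/2$.

**Lemma 1.** *If the points of group $g$ pay $c$ in a clustering, they can be reassigned among the same centers so that $g$ is accordant and pays at most $(1+\eta)c+8M_g/\eta$.*

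*Proof.* Let the set $S$ and the candidate $f$ attain $M_g$. Send $S$ to the open center nearest to $f$. A point $x\in S$ that was at distance $d_x$ from its center is now at distance at most $d_x+2d(x,f)$. Apply (1). ∎

Let $M^*$ be the $r$-th smallest $M_g$. Call $g$ *cheap* if $M_g<\eta^2M^*$. Let $G_0$ be the set of cheap groups, and put $r'=r-|G_0|\ge1$.

**Lemma 2.** *We have $\eta^2r'M^*\le\mathrm{OPT}$. Some $(r,t)$-accordant clustering of cost at most $(1+9\eta)\mathrm{OPT}$ makes every cheap group accordant.*

*Proof.* Fix $r$ accordant groups of an optimal clustering. At least $r'$ of them are not cheap, which gives the first claim. Suppose that $j$ cheap groups are not among them. Fewer than $r$ groups have $M_g<M^*$, so at least $j$ of the fixed groups have $M_g\ge M^*$. Hence $jM^*\le\mathrm{OPT}$. Apply Lemma 1 to the $j$ missing groups. ∎

We call this the *reference clustering*. We fix exactly $r$ of its accordant groups, including all of $G_0$, and one host for each. A reference center is *heavy* if it hosts more than $\eta^8r'$ of the fixed groups outside $G_0$. There are fewer than $\eta^{-8}$ heavy centers.

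### 2.2 Contrast with Other Frameworks

For unconstrained clustering, Cohen-Addad, Gupta, Kumar, Lee and Li [4] attain $1+(\Lambda-1)/e+\varepsilon$ in FPT time and give a matching conditional lower bound. A recent preprint [19] attains this factor for $k$-median in polynomial time. The algorithm of [4] relies on the savings from opening centers being submodular. Accordance destroys this property, because a group may benefit from several centers only jointly.

The general framework for constrained clustering gives FPT approximation schemes in Euclidean space [2, 7]. In general metrics it gives the factor $\Lambda+\varepsilon$, due to Goyal, Jaiswal and Kumar [10], which improves to $2^z+\varepsilon$ if $X\subseteq F$. These results apply to accordance because $\Phi$ is computable, and they are the closest earlier work. We know of no earlier constraint in this framework whose threshold was shown to lie strictly between $1+(\Lambda-1)/e$ and $\Lambda$.

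We build on several known ideas:

- Guessing a leader and a radius for each cluster comes from [4]. Finding leaders through an approximate solution follows [5, 10].
- Random opening with a backup at three times the distance is due to Chudak and Shmoys [3].
- The fair contention resolution rule is that of Feige and Vondrák [9].
- Oversampling an LP solution, which gives $O(k\log(1/\varepsilon))$ centers in the unconstrained case, follows [16, 18].
- Our reduction extends Feige's construction for maximum coverage [8], with the distances of Guha and Khuller [11].

## 3 Accordant Rounding

The algorithm confines each center to a small set of candidates, solves a linear program, and opens one candidate from each set.

> **Algorithm 1.**
> 1. For each guess $(\Pi_i,R_i)_i$ in the list of Lemma 3:
>    - Solve the linear program (2). Skip the guess if it is infeasible.
>    - Independently for each $i$, open $f_i\in\Pi_i$ with probability $y_{f_i}$.
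>    - Compute $\Phi(\{f_1,f_2,\dots\})$.
> 2. Output the cheapest clustering found.

### 3.1 Description

A *guess* consists of at most $k$ nonempty sets $\Pi_i\subseteq F$, called *parts*, and radii $R_i$ with $\operatorname{diam}\Pi_i\le2R_i$. Some singleton parts are declared heavy, and all other parts are light. We make the parts disjoint by copying candidates. For $f\in\Pi_i$ put
$$w_{xf}=\max\{d(x,f),R_i\}^z .$$
Every member of $\Pi_i$ then serves $x$ at cost at most $\Lambda w_{xf}$.

In the program, $y_f$ opens $f$, $\alpha_{xf}$ assigns $x$ to $f$, and $u_{gf}$ makes $f$ the host of $g$. The variable $\kappa_{xf}$ counts $x$ toward the accordance of its group at $f$. All variables are nonnegative.

$$\begin{aligned}
\text{minimize }\ &\textstyle\sum_{x,f}\alpha_{xf}w_{xf}\\
\text{subject to }\ &\textstyle\sum_{f\in\Pi_i}y_f=1,\qquad\sum_f\alpha_{xf}=1,\qquad\alpha_{xf}\le y_f,\qquad u_{gf}\le y_f,\\
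&\textstyle\kappa_{xf}\le\min\{\alpha_{xf},u_{gf}\}\ \ (x\in X_g),\qquad\sum_{x\in X_g}\kappa_{xf}\ge s_gu_{gf},\\
&\textstyle\zeta_g:=\sum_fu_{gf}\le1,\qquad\zeta_g=1\ \ (g\in G_0),\qquad\sum_g\zeta_g=r,\\
&\textstyle\sum_{g\notin G_0}u_{gf}\le\eta^8r'y_f\quad(f\text{ in a light part}).
\end{aligned}\tag{2}$$

After solving, we raise each $\kappa_{xf}$ to $\min\{\alpha_{xf},u_{gf}\}$. Then $\alpha_{xf}-\kappa_{xf}\le y_f-u_{gf}$.

### 3.2 Feasibility and Time Complexity

**Lemma 3.** *For fixed $\eta$, a list of guesses can be computed in time $k^{O(k)}n^{O(1)}$ such that, for one of them, (2) is feasible with value at most $(1+O(\eta))\mathrm{OPT}$.*

*Proof.* Compute a constant-factor solution $C_0$ of the unconstrained problem [12]. Its cost is $K=O(\mathrm{OPT})$. Give each point the mass $d(x,C_0)^z$.

Call a ball around a candidate *massive* if its points have total mass above $\eta^3K/k$. The balls define at most $n^2$ distinct point sets. By averaging, in any family of massive balls some point lies in an $\eta^3/k$ fraction of them. So a greedy choice of $O(k\eta^{-3}\log n)$ points hits them all. Let $Z$ consist of these points and $C_0$.

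Let $A_i$ be a nonempty reference cluster, with center $o_i$ and cost $c_i$. Let $R_i^0$ be the least radius around $o_i$ that contains at least $\eta|A_i|$ points of $A_i$. Fewer than $\eta|A_i|$ of its points are strictly closer, so
$$\sum_{x\in A_i}\max\{d(x,o_i),R_i^0\}^z\le(1+2\eta)c_i .$$
If this ball is massive, it meets $Z$. Otherwise one of its points is within $\epsilon_i$ of $C_0$, where $\epsilon_i^z=\eta^2K/(k|A_i|)$. In both cases some $\ell_i\in Z$ is within $R_i^0+\epsilon_i$ of $o_i$.

Guess the largest assigned distance $\Delta$ of the reference clustering. Then $R_i^0+\epsilon_i=O(n\Delta)$. Round it up to a number $R_i$ of the form $(1+\eta)^j\eta\Delta/n$ with integer $j\ge0$. Let $\Pi_i$ be the set of candidates within $R_i$ of $\ell_i$. For a heavy center, instead guess $o_i$ itself and take $\Pi_i=\{o_i\}$ and $R_i=0$.

The reference clustering is an integral solution of (2) for this guess. By (1), and since $\sum_i|A_i|\epsilon_i^z\le\eta^2K$, its value is at most $(1+O(\eta))\mathrm{OPT}$. The number of guesses is $n^{O(\eta^{-8})}\,O(k\log^2n)^k$, and $(\log n)^{2k}\le k^{O(k)}n$. ∎

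## 4 Approximation Guarantees

### 4.1 At Most $k$ Clusters

To bound $\Phi$ we describe one random assignment to the open centers. It uses the following result.

**Lemma 4** (Feige and Vondrák [9]). *Let a random set contain each index $i$ independently with probability $h_i$, where $\zeta=\sum_ih_i>0$. Put $P=\prod_i(1-h_i)$. There is an efficiently computable randomized rule that picks one member of the set whenever it is nonempty. Given that $i$ is present, the rule picks $i$ with probability exactly $(1-P)/\zeta$.*

Fix a group $g$ and write $\zeta=\zeta_g$. A *random core for $f$* is a subset of $X_g$ that always has size at least $s_g$ and contains each $x$ with probability $\kappa_{xf}/u_{gf}$. Systematic sampling produces one, since these probabilities sum to at least $s_g$. The group is assigned as follows.

1. **Marks.** Mark each open center $f$ independently with probability $u_{gf}/y_f$, and draw a random core for each marked center. Part $i$ is marked with probability $h_i=\sum_{f\in\Pi_i}u_{gf}$. Let $P=\prod_i(1-h_i)$, so that $1-\zeta\le P\le e^{-\zeta}$.
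2. **Tokens.** A marked center gives a token to each point of its core. An unmarked open center $f$ gives one to $x$ with probability $(\alpha_{xf}-\kappa_{xf})/(y_f-u_{gf})$. Overall, $x$ gets a token from $f$ with probability $\alpha_{xf}$.
3. **Selection.** If there are marks, Lemma 4 picks a marked center, which receives its core. If there are none, then with probability $\pi_g=1-(1-\zeta)/P$ we use a *proxy*. This means that we draw $f$ with probability $u_{gf}/\zeta$ and send a random core for $f$ to the open center of the part of $f$. We set $\pi_g=1$ if $P=0$.
4. **Other points.** A point outside the chosen core goes to the first center that gave it a token. If it has no token, it goes to the nearest open center.

The group is *selected* if step 3 assigns a core, which happens with probability $\zeta$. Candidate $f$ is picked as a marked center with probability $(1-\varphi)u_{gf}$ and drawn for a proxy with probability $\varphi u_{gf}$, where
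$$\varphi=1-\frac{1-P}{\zeta}\le1-\frac{1-e^{-\zeta}}{\zeta}\le\frac1e .$$
If $\zeta=0$ we put $\varphi=0$. Call $x$ *unlucky* if it has no token or lies in a proxy core.

**Lemma 5.** *A point is unlucky with probability at most $\theta_3$. If $t=1$, the probability is at most $\theta_1$.*

*Proof.* Let $E$ be this probability for $x\in X_g$. Put $p=\sum_f\kappa_{xf}$ and $q=1-p$. Given that there is no mark, $x$ lies in a proxy core with probability $\sigma=\pi_gp/\zeta$, read as $0$ if $\zeta=0$. Since $\pi_g\le\zeta$, we have $\sigma\le p$. Also $\sigma P=\varphi p\le p/e$. By definition,
$$E=\Pr[\text{no token}]+\sigma\Pr[\text{no mark, some token}].\tag{3}$$

Each part has three mutually exclusive outcomes that matter:

- it is marked with $x$ in its core, with probability $a_i$;
- it is marked without $x$ in its core, with probability $b_i$;
- it is unmarked and gives $x$ a token, with probability $c_i$.

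Here $\sum a_i=p$ and $\sum c_i=q$.

*The case $t=1$.* Now $b_i=0$, $p=\zeta$ and $\sigma=\pi_g$. Also $\Pr[\text{no token}]=\prod(1-h_i-c_i)\le Pe^{-q}$ and $(1-\pi_g)P=q$. So
$$E=\pi_gP+(1-\pi_g)\Pr[\text{no token}]\le P-q+qe^{-q}\le e^{q-1}-q+qe^{-q}\le\theta_1 .$$

*General $t$.* Let $P_1=\prod(1-a_i)\le e^{-p}$. If $P_1=0$ then $E=0$. Otherwise put $b_i'=b_i/(1-a_i)$ and $c_i'=c_i/(1-a_i)$, and define
$$U=\prod_i(1-c_i'),\qquad V=\prod_i(1-b_i'),\qquad U_1=\max_ic_i'\prod_{j\ne i}(1-c_j').$$
Then $P=P_1V$ and $U+U_1\le1$. Telescoping gives
$$UV-\prod_i(1-b_i'-c_i')\le\sum_ib_i'c_i'\prod_{j\ne i}(1-b_j')(1-c_j')\le U_1(1-V).$$
The two probabilities in (3) are $P_1U$ and $P_1\big(V-\prod_i(1-b_i'-c_i')\big)$. Therefore
$$E\le P_1U+\sigma P(1-U-U_1)+\sigma P_1U_1 .$$
The bounds on $P_1$, $\sigma$ and $\sigma P$ now give
$$eE\le p+(e^q-p)U+p(e^q-1)U_1 .$$

Let $\nu$ be the value of $c_i'$ that attains $U_1$. Since $\sum c_i'\ge q$, we have $U\le(1-\nu)e^{\nu-q}$ and $U_1\le\nu e^{\nu-q}$. Hence
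$$eE\le p+e^\nu\,(1-pe^{-q}-q\nu).$$
For $q=0$ the right side is $1$. For $q>0$ its maximum over $\nu$ is $p+q\exp\big(p(1-e^{-q})/q\big)$. Because $1-e^{-q}\le q/(1+q/2)$, the exponent is at most $\tau=2p/(3-p)\in[0,1]$. Finally, $q=(1-\tau)/(1+\tau/2)$ and $e^\tau-1\le(1+\tau/2)(\tau+\tau^3/6)$. So
$$eE\le1+q(e^\tau-1)\le1+\tau(1-\tau)\Big(1+\frac{\tau^2}6\Big)\le1+\tau(1-\tau)+\frac{\tau^2}{24}\le\frac{29}{23}.\qquad∎$$

**Theorem 1.** *For every fixed $\varepsilon>0$, accordant clustering has a deterministic $(\rho+\varepsilon)$-approximation running in time $k^{O(k)}n^{O(1)}$, where*

- *(a) $\rho=1+(\Lambda-1)\theta_1$ if $t=1$;*
- *(b) $\rho=\max\{1+(\Lambda-1)\theta_3,\ 1+\Lambda/e\}$ for all $t$, which is below $2.11$ for $k$-median and below $4.72$ for $k$-means;*
- *(c) $\rho=1+(\Lambda-1)/e$ for all $t$, if $r$ is a fixed constant.*

*Proof.* We work with the good guess of Lemma 3 and first prove (a) and (b).

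*The cost of a point.* Let $L_x=\sum_f\alpha_{xf}w_{xf}$, and let $w_0$ be the least $w_{xf}$ with $\alpha_{xf}>0$. The cost of $x$ is at most a charge $Y_x$, defined as follows:

- $Y_x=\Lambda w_{xf}$ if $x$ lies in a proxy core drawn for $f$;
- otherwise, $Y_x=w_{xf}$ if $x$ has a token and is sent to $f$;
- otherwise, $Y_x=\Lambda w_0$.

Write $w_{xf}=w_0+(w_{xf}-w_0)$. The term $w_0$ is multiplied by $\Lambda$ exactly when $x$ is unlucky. The term $w_{xf}-w_0$ is charged once with probability at most $\alpha_{xf}$, and $\Lambda$ times with probability $\varphi\kappa_{xf}\le\alpha_{xf}/e$. Thus
$$\mathbb EY_x\le\big(1+(\Lambda-1)\Pr[x\text{ unlucky}]\big)w_0+(1+\Lambda/e)(L_x-w_0).$$

If $t=1$, a marked center serves $x$ only when Lemma 4 picks it. The single charge then has probability at most $\alpha_{xf}-\varphi\kappa_{xf}$, so the coefficient $1+\Lambda/e$ improves to $1+(\Lambda-1)/e$. By Lemma 5, $\mathbb EY_x\le\rho L_x$ in both cases.

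*The number of selected groups.* Given the open centers, $g$ is selected with probability
$$\xi_g=1-(1-\pi_g)\prod_i\big(1-u_{gf_i}/y_{f_i}\big).$$
Let $\Xi=\sum_g\xi_g$, so that $\mathbb E\Xi=r$. Cheap groups always have $\xi_g=1$.

Put $\lambda_f=\sum_{g\notin G_0}u_{gf}/y_f$. Deleting the $i$-th factor from all the products changes $\Xi$ by at most $\lambda_{f_i}$. Heavy parts are deterministic, and $\lambda_f\le\eta^8r'$ in light parts. The Efron–Stein inequality gives
$$\operatorname{Var}\Xi\le\sum_{f\text{ light}}y_f\lambda_f^2\le\eta^8r'^2 .$$

Given the open centers, couple the groups by systematic sampling so that the number $N$ of selected groups is $\lfloor\Xi\rfloor$ or $\lceil\Xi\rceil$. This preserves the law of each group's assignment. As $r$ is an integer, the conditional mean of $(r-N)^+$ is $(r-\Xi)^+$.

If $N<r$, apply Lemma 1 to $r-N$ unselected groups with $M_g\le M^*$. For the set $C$ of open centers we obtain
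$$\Phi(C)\le(1+\eta)\sum_x\mathbb E[Y_x\mid f_1,f_2,\dots]+\frac{8M^*}{\eta}\left(\frac{(\Xi-r)^2}{2\eta^4r'}+\frac{\eta^4r'}2\right).\tag{4}$$
The last term has mean at most $8\eta^3r'M^*$, which is at most $8\eta\,\mathrm{OPT}$ by Lemma 2. So the right side of (4) has mean at most $(\rho+O(\eta))\mathrm{OPT}$. Take $\eta$ small enough.

*Derandomization.* Fix the $f_i$ one at a time without increasing the conditional mean of the right side of (4). This mean is computable in time $2^{O(k)}n^{O(1)}$. For $Y_x$, sum over the outcomes of the parts, which are the three listed in Lemma 5 and a fourth for none of them. The square $(\Xi-r)^2$ expands into $O(m^2)$ products over independent parts.

*Part (c).* Also guess the $r$ fixed groups and their hosts, in $n^{O(r)}$ ways. Declare these hosts heavy and fix $u$ accordingly. Then $\Xi=r$ and proxies never occur. A point is unlucky only if it has no token, which has probability at most $1/e$. Hence $\mathbb EY_x\le(1+(\Lambda-1)/e)L_x$. ∎

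### 4.2 Extra Clusters

**Theorem 2.** *For every sufficiently large fixed $\beta$, a randomized algorithm running in expected polynomial time finds an $(r,t)$-accordant clustering with at most $\beta k$ centers and expected cost at most*
$$\Big(1+\frac{1+o(1)}{e\beta}\Big)\mathrm{OPT}.$$
*Here $o(1)$ depends only on $\beta$ and tends to $0$ as $\beta\to\infty$. The same holds for Euclidean $k$-means with unrestricted centers in any dimension.*

*Proof.* Take $\eta=\beta^{-2}$ and guess the heavy centers. Solve (2) over one copy of $F$, with $w_{xf}=d(x,f)^z$ and with $\sum_fy_f\le k$ in place of the part constraints. All candidates other than the heavy centers are light. The value is at most $(1+9\eta)\mathrm{OPT}$.

Let each light $f$ arrive according to an independent Poisson process of rate $y_f$ on $[0,\beta]$. Open all arrivals, the heavy centers, and the solution $C_0$ of cost $K$ from Lemma 3. In the analysis, each group also simulates its own Poisson arrivals of rate $y_f$ for the heavy centers.

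*The assignment.* A group marks the arrivals and issues tokens as before. We nominate it with total probability $\zeta$, using a coin whose bias depends only on whether there is a mark. We put as much of this probability as possible on the case that there is one.

A nominated group with a mark is *hosted*: the first marked arrival receives its core. This has probability
$$\min\{\zeta,1-e^{-\beta\zeta}\}\ge(1-e^{-\beta})\zeta .$$
A nominated group without a mark draws a core as for a proxy and sends its points to their nearest centers in $C_0$.

Fix $x$, with $p$ and $q$ as in Lemma 5, and put $A_x=\sum_f\kappa_{xf}w_{xf}$. Hosted cores contribute at most $A_x$ to the expected cost of $x$. The point lies outside the nominated core with probability exactly $q$, independently of the unmarked arrivals. In that case we use the first of the following options that is available.

- Send $x$ to the first unmarked arrival that gave it a token. This arrival has law $(\alpha_{xf}-\kappa_{xf})/q$, so the option contributes at most $L_x-A_x$.
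- Send $x$ to the first marked arrival whose core contains it. This arrival has law $\kappa_{xf}/p$, independently of the arrival times. The option is used with probability at most $e^{-\beta q}\min\{q,\beta p\}$.
- Send $x$ to $C_0$. This has probability at most $e^{-\beta}$.

The second option contributes at most $e^{-\beta q}\min\{q/p,\beta\}A_x$. Considering $q\le\beta^{-1/2}$ and $q>\beta^{-1/2}$ separately bounds this by $\frac{1+o(1)}{e\beta}L_x$. All uses of $C_0$ together contribute at most $2e^{-\beta}K$.

*The repair.* Let $\Xi'$ be the expected number of hosted groups outside $G_0$, given the light arrivals. Its mean is at least $(1-e^{-\beta})r'$. One more arrival at $f$ changes it by at most $\lambda_f$. The Poisson Poincaré inequality [15] bounds the variance by the integral of the squared changes against the intensity. So
$$\operatorname{Var}\Xi'\le\beta\sum_{f\text{ light}}y_f\lambda_f^2\le\beta\eta^8r'^2 .$$

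Couple the groups outside $G_0$ as in Theorem 1. Their expected shortfall is at most $(e^{-\beta}+\sqrt\beta\,\eta^4)r'$. Use Lemma 1 to repair this shortfall and every cheap group that is not hosted. By Lemma 2 and $\sum_{g\in G_0}M_g\le\mathrm{OPT}$, this adds $O(\beta^{-3/2})\mathrm{OPT}$ in expectation.

*The number of centers.* At most $(\beta+\beta^{2/3}+2)k$ centers open, except with probability $e^{-\Omega(\beta^{1/3})}$. Repeating until this holds multiplies the expected cost by at most $1+o(1/\beta)$. Renaming $\beta$ proves the first claim.

For Euclidean $k$-means, let $F$ consist of the means of all multisets of $\lceil\beta^2\rceil$ points. This raises the optimum by a factor of at most $1+\beta^{-2}$ [14]. ∎

## 5 Hard Instances

We obtain three lower bounds from one reduction.

A *label cover* instance is a bipartite multigraph on $\mathcal U\cup\mathcal V$, regular on the side $\mathcal U$, with $|\mathcal U|\ge2$. Each edge $e=uv$ carries a map $\mathrm{pr}_e$ from labels of $u$ to labels of $v$. The value of the instance is the largest fraction of edges that one labeling satisfies. For every $\delta>0$ it is NP-hard to distinguish value $1$ from value at most $\delta$, even with degrees bounded in terms of $\delta$ [1, 8, 22].

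PIH [17] states that, for some $\varepsilon_0>0$, no FPT algorithm distinguishes satisfiable binary constraint systems from those of value at most $1-\varepsilon_0$. The parameter is the number of variables. Apply parallel repetition for projection games [21] to the constraint–variable game. It follows that under PIH the label cover gap problem has no FPT algorithm for any $\delta>0$, with the number of edges as parameter.

**Theorem 3.** *Fix a rational $t\in(0,1]$ and $\varepsilon>0$, and let $r$ be part of the input. Each of the following tasks is NP-hard, and under PIH it has no FPT algorithm:*

- *(a) approximating OPT within $1+(\Lambda-1)\theta_1-\varepsilon$;*
- *(b) if $t\le1/2$, approximating OPT within $1+(\Lambda-1)\theta_2-\varepsilon$;*
- *(c) for fixed $\beta\ge1$, finding an accordant clustering with at most $\beta k$ centers and cost at most*
$$\Big(1+\frac{\Lambda-1}{e(\Lambda\beta-\Lambda+1)}-\varepsilon\Big)\mathrm{OPT}.$$

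These are constant gaps, so they also exclude randomized polynomial-time algorithms unless NP = RP.

### 5.1 The Reduction

A *gadget* has finitely many points, divided into two sides, one of which may be empty. It has $B$ *scenarios*, where $B$ is a power of two, and $T$ *roles*. A role consists of a scenario and a nonempty set of points on one side.

**Lemma 6.** *Fix a gadget, $1\le\beta\le B$ and $\eta>0$. There are $\delta>0$ and a reduction from label cover that outputs an integer $k\ge1/\eta$ and a bipartite graph between points and candidates. The points form $m$ copies of the gadget, called groups, and $B$ divides $m$. The following hold.*

*(Yes) If the value is $1$, there are a set $C$ of $k$ candidates and a scenario for each group, with each scenario used by $m/B$ groups. In each group, the points of every role of its scenario have a common neighbor in $C$.*

*(No) If the value is at most $\delta$, let $C$ be any set of at most $\beta k$ candidates. A uniformly random group can be coupled with a set $\mathcal R$ that contains each role independently with probability $\beta/B$, so that with probability at least $1-\eta$:*

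- *(i) for each $c\in C$, its set of neighbors in the group is empty or is the point set of a role in $\mathcal R$;*
- *(ii) no candidate is within graph distance $3$ of points on both sides of the group.*

*The reduction takes polynomial time for bounded degrees. In general it takes FPT time, and $k$ is bounded by a function of the number of edges.*

*Proof.* We use large constants $D$ and $L$, and a fixed regular graph $H$ on a vertex set $W$. The nontrivial normalized eigenvalues of $H$ have absolute value at most $1/D$. We take $|W|$ so large that two random vertices are within distance $6$ with probability at most $1/D$. Bounded-degree expanders provide such a graph [13].

*Candidates.* A *prover* is an element of $\mathcal U^D\times W$, and $k$ is the number of provers. A candidate is a prover together with a label for each of its $D$ entries.

For $v\in\mathcal V$ and $w\in W$, a *query* is drawn as follows. Choose a uniform edge $e=uv$ at $v$ and a uniform position $i\in[D]$. Form a prover with $u$ in position $i$, independent uniform entries elsewhere, and a uniform neighbor of $w$ in $H$. A candidate of this prover *answers* the query with the image under $\mathrm{pr}_e$ of its $i$-th label.

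*Groups.* A group is specified by the following random choices:

- a vertex $v\in\mathcal V$, with probability proportional to its degree;
- independent uniform anchors $w_1,w_2\in W$, one for each side;
- for each role, an independent query from $v$ and the anchor of its side;
- a map $\chi$ from the labels of $v$ to the scenarios, drawn from a uniform $TL$-wise independent family.

For each role, join its points to every candidate of the queried prover whose answer $\chi$ maps to the scenario of the role.

Polynomials over a field of characteristic two give a family of maps $\chi$ whose size is polynomial and divisible by $B$. We list all outcomes with multiplicities proportional to their probabilities. These multiplicities are bounded by a function of the maximum degree. This gives the claims on size and time.

*Yes case.* For each prover, open the candidate given by a satisfying labeling. All queries of a group are answered with the label of $v$. Its image under $\chi$ is a uniform scenario.

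*No case.* Let $\mu(Q)$ be the number of open candidates of prover $Q$. The prover of each single query is uniform. So with probability at least $1-T\beta/L$, all $T$ queried provers have $\mu\le L$. They are distinct except with probability $T^22^{1-D}$.

Fix two roles. We claim that, with probability at most $L^2\delta$, both provers have $\mu\le L$ and their open candidates share an answer. To see this, draw one pair of anchors and build a random labeling:

- To label $u$, place it in a random position of a random prover, as for the first role. Read its label from a random open candidate of that prover.
- To label $v$, draw a query for the second role and take the answer of a random open candidate.

Use an arbitrary label when the prover has no open candidate. On a uniform edge, the two queries have the same law as in a random group. If the event above occurs, the edge is satisfied with probability at least $1/L^2$. This proves the claim.

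Say that a role *fires* if some open candidate is joined to its points through it. Suppose that the queried provers have $\mu\le L$ and pairwise disjoint answer sets. Then, over the choice of $\chi$, the roles fire independently, each with probability at most $\psi(Q)=\min\{1,\mu(Q)/B\}$.

So, except with probability $T\beta/L+T^2L^2\delta$, the firing roles lie in a set $\mathcal R_1$ that, given the queries, contains each role independently with probability $\psi(Q)$. Given only $v$ and the anchors, the roles lie in $\mathcal R_1$ independently with probabilities $\bar\psi(v,w)=\mathbb E[\psi(Q)\mid v,w]$, where $w$ is the relevant anchor.

The mean of $\bar\psi$ is at most $\beta/B$, and we claim that its variance is at most $2/D$. For fixed $v$, the variance over $w$ is at most $1/D^2$ by the eigenvalue bound. Next let $\psi_i(u)$ be the mean of $\psi$ over the provers whose $i$-th entry is $u$. The entries are independent, so $\sum_i\operatorname{Var}\psi_i\le\operatorname{Var}\psi\le1$. The function $\mathbb E_w\bar\psi(v,w)$ is the average of $\psi_i(u)$ over $i$ and over the edges $uv$. By Jensen's inequality its variance is at most $1/D$. This proves the variance bound.

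We can therefore couple $\mathcal R_1\subseteq\mathcal R$ except with probability $T\sqrt{2/D}$. Together with the distinctness of the provers, this gives (i).

For (ii), map each point to its anchor and each candidate to its vertex in $W$. Edges of the bipartite graph go to edges of $H$. So (ii) holds unless the anchors are within distance $6$.

Choose $L$ and $D$ large, and then $\delta$ small. ∎

**Metric and padding.** We use the graph distance, truncated at $3$ in Sections 5.2 and 5.4 and at $5$ in Section 5.3. Point–candidate distances are then $1$, $3$ or $5$.

Each gadget below is meant to be accordant when $s\ge2$ of its points lie together. To obtain this for the given $t$, pad each group to $\lfloor s/t\rfloor$ points, noting that $\lceil t\lfloor s/t\rfloor\rceil=s$. Put the $j$-th padding point of every group at one new candidate, very far from everything else. Raise $k$ by the number of new candidates, which is a constant.

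A clustering of competitive cost must serve each new location separately, at cost zero. So padding neither adds cost nor helps accordance. Below, costs are averaged over the gadget points, and $o(1)$ vanishes as first $B$, then $s$, then $1/\eta$ grow.

### 5.2 Choosing the Groups

We prove Theorem 3(a). Let $q<1$ be a multiple of $1/B$, and take $s$ points on one side.

- Each of $(1-q)B$ scenarios has one *hub* role containing all $s$ points.
- Each of the other $qB$ scenarios has one *private* role for every single point.

Put $r=(1-q)m$ and $\beta=1$. In the Yes case every point pays $1$ and $r$ groups are accordant.

In the No case, $\mathcal R$ contains no hub role with probability $e^{q-1}+o(1)$. Different points have disjoint sets of private roles. So the fraction of points with no private role in $\mathcal R$ converges in mean to $e^{-q}$.

Consider a group that satisfies (i) and has no hub role in $\mathcal R$. If it is accordant, all but at most one of its points pay $\Lambda$. Otherwise at least the points with no private role in $\mathcal R$ do. At most a $q$ fraction of the groups are not accordant. The fraction of points paying $\Lambda$ is therefore at least
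$$e^{q-1}-q(1-e^{-q})-o(1).$$
Choosing $q$ near the maximizer gives $\theta_1-o(1)$. ∎

### 5.3 Choosing the Members

We prove Theorem 3(b). Take two sides of $s$ points each, which is possible because $\lfloor s/t\rfloor\ge2s$. In half of the scenarios, the first side forms one hub role and each point of the second side has a private role. In the other half the sides are exchanged.

Put $r=m$ and $\beta=1$. In the Yes case every point pays $1$ and every group is accordant.

In the No case, consider a group satisfying (i) and (ii). Call a point *uncovered* if it lies in no role of $\mathcal R$, and let $N_1,N_2$ count the uncovered points on the two sides. As a baseline, uncovered points pay at least $\Lambda$ and the others at least $1$.

Suppose that $\mathcal R$ has no hub role. Then the host is adjacent to at most one point of the group, and it is at distance $5$ from all points of one side. Exclude that one point and the uncovered points of the other side. Every remaining point sent to the host pays at least $\Lambda-1$ above its baseline, because $5^z-3^z\ge3^z-1$. There are at least $s-1-\max\{N_1,N_2\}$ such points.

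A point is uncovered with probability $e^{-1}+o(1)$. There is no hub role with probability $e^{-1}+o(1)$, and given this event both $N_1/s$ and $N_2/s$ converge in mean to $e^{-1/2}$. The average cost is thus at least
$$1+(\Lambda-1)\Big(\frac1e+\frac1e\cdot\frac{1-e^{-1/2}}2\Big)-o(1)=1+(\Lambda-1)\theta_2-o(1).\qquad∎$$

### 5.4 Extra Clusters

We prove Theorem 3(c). Use the gadget of Section 5.2 without its hub roles, again with $r=(1-q)m$.

In the Yes case a $q$ fraction of the groups pay $1$ per point. Send each other group whole to any open candidate of the graph, at distance at most $3$. The average cost is at most $\Lambda-(\Lambda-1)q$.

In the No case, apply Lemma 6 with a budget factor slightly above $\beta$ to allow for the padding centers. Among the groups satisfying (i), an accordant group has at most one point that pays $1$. In any other such group, only points with a private role in $\mathcal R$ can pay $1$, and their fraction is $1-e^{-\beta q}+o(1)$ in mean. The average cost is at least
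$$\Lambda-(\Lambda-1)q(1-e^{-\beta q})-o(1).$$
Letting $q\to1/\beta$ gives the stated ratio. ∎

With $q=\beta=1$ this argument does not use accordance. Making every point its own group then shows that Theorem 1(c) is optimal under PIH.

### 5.5 Consequences

We can now answer the question of [6] for constructions that preserve approximation.

**Corollary 1.** *Fix a rational $t\in(0,1]$. Suppose that a polynomial-time procedure turns every accordant instance into an unconstrained metric instance with $k'$ centers. Suppose also that every $\alpha$-approximate solution of the new instance can be turned in polynomial time into a $c\alpha$-approximate accordant clustering.*

- *For $k$-means, if $c\le1.1$ and $k'$ is bounded by a function of $k$, then PIH fails.*
- *For $k$-median, if $c\le1.05$, then P = NP.*

*Proof.* For $k$-means, apply the FPT $(1+8/e+\varepsilon)$-approximation of [4], or Theorem 1(c) with singleton groups. For $k$-median, apply the deterministic polynomial-time $(1+2/e+\varepsilon)$-approximation of [19]. Since $1.1(1+8/e)<1+8\theta_1$ and $1.05(1+2/e)<1+2\theta_1$, Theorem 3(a) gives both conclusions. ∎

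Unconstrained $k$-median has the same threshold in polynomial time as in FPT time. This appears to fail under accordance. We use the Small-Set Expansion Hypothesis [20] for simple $h$-regular graphs on $N$ vertices, with $h\ge2$. It states that for every $\eta>0$ there is $\delta\le1/2$ for which it is NP-hard to distinguish two cases:

- some set of $\delta N$ vertices has at most $\eta h\delta N$ leaving edges;
- every set of $\delta N$ vertices has at least $(1-\eta)h\delta N$ leaving edges.

**Proposition 1.** *Under this hypothesis, approximating accordant $k$-median with $t=1$ within $2-\varepsilon$ is NP-hard for every $\varepsilon>0$.*

*Proof.* Take a star with unit edges whose leaves are the vertices of the graph. Every node of the star is a candidate. The group of a vertex has one point at each of its neighbors. Put $r=\delta N$ and $k=(1-\delta)N+1$.

In the first case, let $S$ be the set with few leaving edges. Open every node outside $S$, and send the groups of $S$ to the middle of the star. The cost is at most $(1+\eta)h\delta N$.

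In the second case, every set of at most $2\delta N$ vertices contains at most $6\eta h\delta N$ ordered adjacent pairs, as one sees by sampling $\delta N$ vertices from a superset of size $2\delta N$. Fix $\delta N$ accordant groups and $\delta N-1$ closed leaves. Each of these groups pays at least $h$, and each point at a closed leaf pays at least $1$. At most $6\eta h\delta N$ points are counted twice. The cost is at least $h(2\delta N-1-6\eta\delta N)$. ∎

## 6 Discussion

Under PIH, accordance leaves the FPT approximation threshold unchanged when $r$ is fixed and raises it for every $t$ when $r$ is unbounded. For $t=1$ we have determined the new threshold exactly. For every $t$, and unless NP = RP, the number of clusters needed for a polynomial-time $(1+\varepsilon)$-approximation of metric $k$-means is now known asymptotically within a factor $9/8$.

For $t<1$ our FPT bounds do not meet. The analysis never exchanges points of a proxy core for other members of the group, and doing so may lower the upper bound. The polynomial-time threshold without extra clusters also remains open.

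Our lower bounds use general metrics and, apart from Proposition 1, candidate centers that are separate from the data. Whether Euclidean accordant $k$-means needs $\Omega(k/\varepsilon)$ clusters in polynomial time is open.
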